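# Staggered Thresholds Approach the Optimal Moderate-Deviation Constant of Binary-Input Symmetric Channels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate multilevel concatenated codes for a binary-input symmetric channel with finite output alphabet, capacity $C$ and dispersion $V>0$. At length $n$ and rate $C-\gamma$, where $\gamma\to0$ and $n\gamma^2\to\infty$, the best codes have error probability $\exp(-(1+o(1))n\gamma^2/2V)$ under Maximum Likelihood decoding. We show that polynomial-time decoding approaches the same constant. For every $\eta>0$ there is a constant $c$ with the following property. If $n$ is a large power of two and $c\sqrt{(\log n)/n}\le\gamma\le n^{-\eta}$, then some coset code of rate at least $C-\gamma$ can be encoded and decoded in time $n^c$, with average error probability at most $\exp(-(1-\eta)n\gamma^2/2V)$. In particular, length $O(\gamma^{-2}\log(1/\gamma))$ suffices for polynomial-time decoding at gap $\gamma$. The codes are obtained by random coding, and $c$ depends on $\eta$ and on the channel.

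## I. Introduction

Forney's concatenated codes [1] approach capacity with polynomial decoding complexity. They pay for it with a larger residual error probability than *Maximum Likelihood (ML)* decoding of the best codes. Senger, Sidorenko, Bossert and Zyablov [2] optimize this probability for threshold-based decoding with an outer $\ell$-interleaved *Reed–Solomon (RS)* code. There, an error costs only $\frac{\ell+1}{\ell}$ erasures, because the $\ell$ rows share their error positions [3]. The question behind this line of work is whether efficient decoding has to cost any reliability at all.

Close to capacity, the ML benchmark is known exactly. If $V>0$, $\gamma\to0$ and $n\gamma^2\to\infty$, the smallest error probability at length $n$ and rate $C-\gamma$ is [4], [5]

$$\exp\Big(-(1+o(1))\frac{n\gamma^2}{2V}\Big).\tag{1}$$

For a small fixed gap $\gamma$, Forney's exponent has order $\gamma^3$. The Blokh–Zyablov exponent [6], [7] is asymptotically $\gamma^2/8V$, a quarter of the optimum. For a vanishing gap, the strongest results use polar codes [8] with large kernels. Guruswami, Riazanov and Ye [9] reach $\gamma=n^{-1/2+\alpha}$ for every $\alpha>0$. Wang and Duursma [10] reach gap $n^{-\rho}$ and error probability $\exp(-n^\pi)$ whenever $\pi+2\rho<1$. These decoders take time $O(n\log n)$, but their guarantees lose a power of $n$ against (1). A recent decoder for LDPC codes reaches list-decoding capacity in subexponential time [11].

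In this paper, we attain (1) up to a factor $1-\eta$ in the exponent, in polynomial time. This holds for binary-input symmetric channels with finite output alphabet and $V>0$, for large powers of two $n$, and for $c\sqrt{(\log n)/n}\le\gamma\le n^{-\eta}$.

A multilevel decoder recovers layers of bits one after another, and each layer has its own outer code. Each outer code needs a safety margin proportional to the standard deviation of the information in its layer. Hence the *sum* of these standard deviations must stay close to the standard deviation of the total. We first construct layers whose fluctuations are almost proportional, like the rows of an interleaved code. We then refine them level by level, with thresholds staggered in time. Staggering nearly preserves the sum, while the layers become more and more like erasure channels. Finally, one RS error/erasure trial per layer suffices.

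The recursion follows the pattern of [6], [8]. Diagonal schedules occur in D-BLAST [12] and in universal polar codes [13]. Lemma 4 is a relative of the pinning lemma [14], and Lemma 5 resembles sparse stabilizer decompositions [15].

Section II describes layered sources and their concatenation. Section III analyzes random checks, and Section IV approximates posterior probabilities. Sections V and VI construct the short and the long levels. Section VII adds the outer codes and proves the main theorem. Section VIII concludes.

## II. Concatenation of Layered Sources

Logarithms are binary and $n=2^L$ is large. We fix a small $\eta>0$ and a number $z$ with

$$L/\eta\le z^2\le n^{1-\eta}.$$

Constants in $O(\cdot)$ are absolute, except that the exponents in $L^{O(1)}$ and $n^{O(1)}$ may depend on $\eta$ and on the channel.

A *source* $\mathcal U=(Y;U_1,\dots,U_\ell)$ consists of side information $Y$ and binary vectors $U_\tau$, called *layers*. The *width* of a layer is its number of bits, and its *demand* is

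$$h_\tau:=-\log P(U_\tau\mid Y,U_1,\dots,U_{\tau-1}).$$

The source has entropy $H(\mathcal U)=\sum_\tau\mathbb Eh_\tau$ and *energy* $\mathcal E:=\sum_\tau\operatorname{Var}h_\tau$. The sum of the standard deviations is at most $\sqrt{\ell\mathcal E}$, and this is the quantity we shall track. A channel use with uniform input is a source with one layer, entropy $1-C$ and energy $V$.

A layer of width at most $w$ satisfies

$$\Pr[h>w+x]\le2^{-x}.\tag{2}$$

Use $e^x\le1+x+\frac12x^2e^{|x|}$ and distinguish $h\le2w$ from $h>2w$. For $w\ge\log^2L$ and $|t|\le1/(4w)$, this gives

$$\mathbb Ee^{t(h-\mathbb Eh)}\le\exp\Big(\frac{t^2}{2}\big(e^{2|t|w}\operatorname{Var}h+2^{-w/2}\big)\Big).\tag{3}$$

A *check* on a vector is its inner product with an independent uniform vector, which the decoder knows. By the leftover hash lemma [16], $a$ checks on a layer are within total variation distance

$$\Pr[h<a+x]+2^{-x/2}\tag{4}$$

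of uniform bits, jointly with the check vectors and the conditioning variables. The number $a$ may depend on the conditioning variables.

We call a quantity *negligible* if it is at most $n^{-c_0}$ for a sufficiently large absolute constant $c_0$. All lengths and widths will be below $n^2$. Each level takes only a bounded number of union bounds and roots of negligible quantities. It then ends with an exactly defined new source, so these losses do not compound.

If two sources are at distance $\delta$, their conditional laws are at average distance at most $2\delta$. Therefore, a negligible change of a source changes its entropies and variances negligibly. The same holds for expectations of bounded Hölder functions of its conditional probabilities.

A source is *tractable* if a polynomial-time online *predictor* outputs the exact conditional law of each next layer. This law must consist of constant bits, independent uniform bits, and a table for at most $\log L$ remaining *soft* bits. We round tables to $O(L)$ binary digits, which is a negligible change. Predictors output the uniform law whenever their computation is undefined.

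An *$(N,f)$-code* for $\mathcal U$ is a random linear map together with a polynomial-time decoder. The map acts on the layers of $N$ independent copies of $\mathcal U$ and on some *auxiliary* uniform bits. The decoder sees the image and the side information. It must recover all layers and auxiliary bits, even if an adversary first replaces $f$ of the copies. The *failure probability* is the probability that some such replacement defeats it. The *overhead* is

$$(\text{number of output bits})-(\text{number of auxiliary bits})-NH(\mathcal U).$$

We use two operations. The first is to *cut* a source into consecutive segments, each having the earlier segments as additional side information. Codes for the segments are decoded in order. Their overheads add, and so do their failure probabilities.

The second is to *derive* a tractable source $\mathcal U'$ from $k$ copies of $\mathcal U$. A random linear map turns the copies and some auxiliary bits into *frozen* bits and new layers. The new side information consists of the old one, the map and the frozen bits. We require, up to negligible errors, that

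1. the frozen bits are uniform given the old side information and the map,
2. the new side information and layers are distributed as $\mathcal U'$,
3. they allow the old layers and auxiliary bits to be recovered in polynomial time.

**Lemma 1.** *Let $\mathcal U'$ be derived from $k$ copies of $\mathcal U$, which together with the auxiliary bits have $b$ bits. Let $k$ divide $N\le n$, and put $f':=f+\lceil z^2\rceil$. Every $(N/k,f')$-code for $\mathcal U'$ gives an $(N,f)$-code for $\mathcal U$. The overhead grows by $O(f'(b+L))$, and the failure probability by at most $e^{-z^2}$.*

*Proof.* Divide the copies into groups of $k$, and apply an independent map to each group. Output the frozen bits and encode the new layers by the given code. Also output the syndrome of an interleaved RS code over $\mathbb F_n$ which corrects $f'$ erroneous groups.

Couple each group independently with a copy of $\mathcal U'$. Call a group bad if the coupling or the recovery in requirement 3 fails. This has negligible probability, so more than $\lceil z^2\rceil$ groups are bad with probability at most $e^{-z^2}$. Otherwise, at most $f'$ groups are bad or contain a replaced copy. The given decoder then finds all new layers. We invert each group and correct the wrong groups by the RS code.

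By the chain rule and requirements 1 and 2, the number of frozen bits per group plus $H(\mathcal U')$ is at most $kH(\mathcal U)$ plus the number of auxiliary bits, up to a negligible term. This bounds the overhead. ∎

## III. Random Checks and Staggered Thresholds

Consider a source with $K$ layers, and reveal $a_\tau$ checks on the prefix $(U_1,\dots,U_\tau)$ for each $\tau$. Put $F_\tau:=\sum_{t\le\tau}h_t$ and $b_\tau:=\sum_{t>\tau}a_t$. Let $2^{-I}$ be the conditional probability of the observed check values. Let $p^{(\tau)}$ be the posterior probability of the true prefix of length $\tau$.

**Lemma 2.** *We have $\big\|I-\min_{0\le\tau\le K}(F_\tau+b_\tau)\big\|_2=O(\log 2K)$. Moreover, for $x>0$,*

$$\begin{aligned}
\mathbb Ep^{(1)}&\le\Pr[\exists\tau:h_\tau<a_\tau+2x]+(K+1)2^{-x},\\
\mathbb E(1-p^{(K)})&\le\Pr[\exists\tau:h_\tau>a_\tau-x]+K2^{-x}.
\end{aligned}$$

*Proof.* Fix the true sample. The samples whose longest common prefix with it has $\tau$ layers have mass at most $2^{-F_\tau}$. Each of them passes all checks with probability $2^{-b_\tau}$. Their expected contribution to $2^{-I}$ is thus at most $2^{-F_\tau-b_\tau}$.

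Conversely, apply (2) to the $b_\tau$ later checks, given the true prefix. This shows $2^{-I}\ge2^{-F_\tau-b_\tau-x}$ except with probability $2^{-x}$. By Markov's inequality and a union bound, both tails of $I-\min_\tau(F_\tau+b_\tau)$ are at most $(K+1)2^{-x}$.

If all $h_\tau\ge a_\tau+2x$, the terms with $\tau\ge1$ contribute at most $K2^{-b_0-2x}$ in expectation. Also, $2^{-I}\ge2^{-b_0-x}$ except with probability $2^{-x}$. If all $h_\tau\le a_\tau-x$, the terms with $\tau<K$ contribute at most $K2^{-F_K-x}$ in expectation, while $2^{-I}\ge2^{-F_K}$. The two inequalities follow. ∎

We let the numbers of checks grow with a time $s$. For an integer *stagger* $D$, define

$$a_\tau(s):=\lfloor\mathbb Eh_\tau\rfloor+s-D\tau,\qquad T_\tau:=D\tau+h_\tau-\lfloor\mathbb Eh_\tau\rfloor.\tag{5}$$

The threshold $a_\tau(s)$ meets the demand $h_\tau$ at time $T_\tau$. The minimum in Lemma 2 equals $b_0(s)+\min_\tau\sum_{t\le\tau}(T_t-s)$. Its slope is $K-\nu(s)$, where

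$$\nu(s):=-\frac{d}{ds}\min_{0\le\tau\le K}\sum_{t\le\tau}(T_t-s).$$

If the $T_\tau$ are nondecreasing, then $\nu(s)=\#\{\tau:T_\tau\le s\}$. Put $\nu_0(s):=\#\{\tau:D\tau\le s\}$. The next lemma shows that staggering divides the energy by about $D$. Since it multiplies the number of layers by about $D$, their product is nearly conserved.

**Lemma 3.** *For all real $T_1,\dots,T_K$,*

$$\Big(\int(\nu-\nu_0)^2ds\Big)^{1/2}\le\Big(\frac1D\sum_\tau(T_\tau-D\tau)^2\Big)^{1/2}+\frac{\sqrt{KD}}2.$$

*Proof.* Replacing the partial sums of $T$ by their greatest convex minorant does not change $\nu$. It replaces $T$ by its Euclidean projection onto the nondecreasing vectors [17], which is no farther from $(D\tau)_\tau$. So let $T$ be nondecreasing.

Write the square as a sum of consecutive odd numbers. This gives

$$(\nu(s)-\nu_0(s))^2\le\sum_{\tau:\ s\text{ between }T_\tau\text{ and }D\tau}\Big(\frac{2|s-D\tau|}{D}+1\Big).$$

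The integral of the right side is $\sum_\tau\big((T_\tau-D\tau)^2/D+|T_\tau-D\tau|\big)$. The claim follows by Cauchy–Schwarz. ∎

Next we show that a prefix stays only briefly between "unknown" and "known". For a bit with conditional probabilities $q$ and $1-q$, put $g:=4q(1-q)$. Thus $g=0$ for a constant bit and $g=1$ for a uniform bit.

Let a vector have posterior $(\pi_u)$. Let $p$ be the posterior probability of its true value, and let $Z$ be the posterior expectation of $\sqrt{\min(p,1-p)}$. Then

$$\begin{aligned}
\Big(\sum_u\pi_u^2\Big)^{3/4}\le\sum_u\pi_u^{3/2}&=Z&&\text{if }\max_u\pi_u\le\tfrac12,\\
\big(1-\max_u\pi_u\big)^{1/2}&\le2Z&&\text{otherwise.}
\end{aligned}\tag{6}$$

**Lemma 4.** *Let observations about a vector arrive sequentially. Let $p_s$, $s_0\le s\le s_1$, be the values of $p$ at successive instants, with a fresh check on the vector between any two of them. Put $\delta:=\min\{\mathbb Ep_{s_1},\mathbb E(1-p_{s_0})\}$. Then*

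$$\sum_s\mathbb E\sqrt{\min(p_s,1-p_s)}=O(\sqrt\delta).$$

*If such a check immediately follows each instant $s$, and $g_s$ is its value of $g$, then also*

$$\sum_s\mathbb E\Big[(g_s(1-g_s))^{3/4}+(g_s-1+p_s)^2\Big]+\sum_{s<s_1}\mathbb E(g_{s+1}-g_s)^2=O(\sqrt\delta).$$

*Proof.* Condition on the true value. By Bayes' rule, the odds $r=(1-p)/p$ form a supermartingale. A fresh check halves their conditional expectation. Hence $p=1/(1+r)$ is a submartingale.

Let $d\le\frac12$ be a power of two. The event $\min(p,1-p)\in(d/2,d]$ places $r$ in one of two intervals, each having endpoint ratio at most three. By the maximal inequalities, such an interval is visited with probability at most $\min(1,2\delta/d)$. It is occupied $u$ instants after the first visit with conditional probability at most $3\cdot2^{-u}$. The first sum is therefore $O\big(\sum_d\sqrt d\min(1,\delta/d)\big)=O(\sqrt\delta)$.

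Averaging over the check vector gives $\mathbb E(1-g)=\sum_u\pi_u^2$, which is also the posterior mean of $p$. Furthermore, $g\le4(1-\max_u\pi_u)$. In both cases of (6), the conditional expectations of $(g(1-g))^{3/4}$ and $(g-1+p)^2$ are thus $O(Z)$. Finally, the submartingale property yields

$$\sum_s\mathbb E(p_{s+1}-p_s)^2\le\mathbb Ep_{s_1}^2-\mathbb Ep_{s_0}^2\le2\delta.$$

Together with the bound on $g_s-1+p_s$, this bounds the increments of $g_s$. ∎

## IV. Approximation of the Posteriors

For each bit of $\mathbb F_2^w$, choose either the standard or the Hadamard basis of $\mathbb R^2$. The tensor product is an orthonormal basis. Expand the square root of a distribution $P$ in it, with coefficients $\alpha_j$, and define

$$\kappa(P):=\min_{\text{choices}}\sum_j|\alpha_j|^{3/2}-1.$$

Adjoining constant bits or independent uniform bits does not increase $\kappa$.

**Lemma 5.** *Let $P=P_1\otimes\dots\otimes P_k$, where the $P_i$ are independent random distributions, given in the format of a predictor. Assume $\sum_i\mathbb E\kappa(P_i)\le c'L$ for a constant $c'$. In time $n^{O(1)}$ one can find a distribution $\tilde P$ at negligible expected distance from $P$. The $\tilde P$-probability of any affine subspace can be computed in time $n^{O(1)}$.*

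*Proof.* The product $M:=\prod_i(1+\kappa(P_i))$ has expectation at most $e^{c'L}$. So $M\le n^{O(1)}$ except with negligible probability, and we give up otherwise.

Expand $\sqrt P$ in the product of the optimal bases. Keep the coefficients of modulus at least $\epsilon$. There are at most $M\epsilon^{-3/2}$ of them, and the discarded squares sum to at most $M\sqrt\epsilon$. This is negligible for a suitable $\epsilon=n^{-O(1)}$. All factors have modulus at most one, so the kept coefficients can be enumerated factor by factor. The same count bounds the number of partial products.

Round the kept coefficients, and let $\tilde P$ be the normalized square of the resulting function. The product of two basis functions is a multiple of a character restricted to a subcube. Its sum over an affine subspace is found by Gaussian elimination. ∎

In particular, we can compute the $\tilde P$-posterior of any bit or check, given any other checks.

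For a single bit with self-information $\xi$, inspection near $q=0$ and $q=\frac12$ gives

$$\kappa+\mathbb E\big[(\xi-g)^2e^{|\xi-g|/8}\big]=O\big((g(1-g))^{3/4}\big).\tag{7}$$

Fix $K_*:=\lceil\eta^{-8}\rceil$, $\theta:=1/(24K_*)$ and $\phi(x):=x^2e^{\theta|x|}$. By convexity,

$$\phi(x_1+\dots+x_m)\le m\sum_ix_i^2e^{|x_i|/8}\qquad(m\le3K_*).\tag{8}$$

We use two measures of softness. For a source with at most $\log L$ bits in all, the *joint softness* $\zeta$ is the expected $\kappa$ of the law of all layers given $Y$. For any source, the *local softness* at $\tau=0,\dots,\ell$ is

$$\zeta_\tau:=\mathbb E\kappa\big(P(U_\tau=\cdot\mid Y,U_1,\dots,U_{\tau-1})\big)+\inf_{a\in\mathbb R}\mathbb E\phi(h_{\tau+1}-h_\tau-a).$$

Here $U_0$ and $U_{\ell+1}$ are empty.

## V. The Short Levels

We begin with layers whose demands are almost proportional. One threshold cannot produce them, but many rarely crossed thresholds at different scales can.

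**Lemma 6.** *There is a power of two $m$, independent of $n$, with the following property. An injective random linear map turns $m$ channel uses into a source with $K_*$ layers of bounded width and $K_*\mathcal E\le(1+\eta)mV$.*

*Proof.* We consider centered demands, and take covariance divided by the number of channel uses as inner product. *Merging* independent copies layer by layer adds their demands and preserves all inner products. The total demand $S$ has $\|S\|^2=V$.

Fix a large $u$. Let $t:=\Pr[W>u]$ for a standard Gaussian $W$. Starting from one channel use, repeat the following split. Merge $M$ copies, where $M$ is a power of two, and let $h$ be the demand of the last layer. Insert before that layer a new one, consisting of $a=\lfloor\mathbb Eh-u\sqrt{\operatorname{Var}h}\rfloor$ checks on it. By Lemma 2 with $K=1$, the last layer now has demand $(h-a)_++O(1)$ in $L^2$.

Let $G_j$ be the demand of the last layer after $j$ splits, carried along through later merges. Thus $G_0=S$. As $M\to\infty$ in split $j+1$, the merged variables $G_0,\dots,G_j$ become jointly Gaussian, with convergence of moments. The regression coefficient of $(W+u)_+$ on $W$ is $1-t$. The residual variance is at most

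$$\mathbb E(W-u)_+^2\le t\int_0^\infty2ye^{-uy}dy=2t/u^2.$$

Consequently, up to errors which vanish as $M\to\infty$,

$$G_{j+1}=(1-t)G_j+Q_j,\qquad Q_j\perp G_0,\dots,G_j,\qquad\|Q_j\|^2\le2tV/u^2.$$

Here we used $\|G_j\|^2\le V$ in the limit, since $x\mapsto x_+$ does not increase variance. Also, $\|G_j\|>0$, since $G_j$ has positive inner product with $S$.

We need only finitely many splits, and choose each $M$ sufficiently large. Summing the geometric series gives

$$\|G_j-(1-t)^jS\|^2\le3V/u^2.$$

Choose $0=j_0<\dots<j_{K_*-1}$ with $|(1-t)^{j_i}-(1-i/K_*)|\le t$. Group the layers at these splits. Each of the $K_*$ groups has demand $S/K_*$, up to an error of norm $O(\sqrt V/u)$. A large $u$ proves the claim. ∎

The next step makes a short source less soft. The constant $\Lambda$ will be fixed in Section VII.

**Lemma 7.** *Let a tractable source have $K$ layers, $K_*\le K\le\log L$, and at most $\log L$ bits in all. Let $k\le L^{O(1)}$ and an integer $\sigma\in[L^{1/6},\Lambda L]$ satisfy*

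$$k\mathcal E\le\sigma^2,\qquad k\zeta\le\Lambda L.$$

*From $k$ copies one can derive a source with layers of width $K$, and cut it into $O(L)$ zones. Each zone has a length $\ell'\ge\sigma$, an energy $\mathcal E'$, and a parameter $\varepsilon\in[L^{-6},1]$ which is a power of two. They satisfy:*

*(a) $\sum\sqrt{\ell'\mathcal E'}\le\sqrt{Kk\mathcal E}+O(K^{3/8}\sigma)$ and $\sum\ell'\sqrt\varepsilon=O(K^{1/4}\sigma)$, where the sums run over the zones.*

*(b) If a zone is cut into runs of $K'$ layers, $KK'\le\log L$, their joint softnesses sum to at most $2^{O(KK')}\varepsilon$.*

*(c) If $K=K_*$, the local softnesses of a zone sum to at most $2^{O(K)}\varepsilon$. The same bound holds for the variance of each of its demands.*

*Proof.* Merge the copies. Put $D:=\lceil\sigma K^{-3/4}\rceil$, and let $R$ be a large absolute multiple of $L\sigma$. Append $KD+R$ auxiliary bits to each merged layer. Reveal checks on the prefixes according to (5), for $-R\le s\le KD+R$. The auxiliary bits ensure $a_\tau(s)\ge0$. The checks present at time $-R$ are frozen. The $K$ checks added at time $s$ form the new layer $s$, with demand $h'_s$.

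By (3) with $t=\pm1/\sigma$, the merged demands satisfy $\Pr[|h_\tau-\mathbb Eh_\tau|>y\sigma]=O(e^{-y})$. Lemma 2 with $x=y\sigma/4$ gives, for $y\ge1$,

$$\mathbb Ep^{(1)}(-y\sigma)+\mathbb E\big(1-p^{(K)}(KD+y\sigma)\big)=O(Ke^{-y/2}).\tag{9}$$

This is negligible at $y=R/\sigma$. Each frozen check has $\mathbb E(1-g)\le\mathbb Ep^{(1)}(-R)$, so the frozen bits are almost uniform. At the final time, the posterior is concentrated on the true sample. Lemma 5 supplies a predictor, and it recovers this sample bit by bit. We thus have a derivation, and may estimate everything else under the exact law.

The central zone is $-y_0\sigma<s\le KD+y_0\sigma$, where $y_0:=\lceil K^{1/8}\rceil$. It gets $\varepsilon=1$. All other zones have length $\sigma$. The zone at distance $y\sigma$ from $[0,KD]$ gets the smallest power of two $\varepsilon\ge\max(e^{-y/4},L^{-6})$. Since $p^{(K)}\le p^{(\tau)}\le p^{(1)}$, it follows from (9) that Lemma 4 applies to every prefix in every zone with $\sqrt\delta=O(\sqrt K\varepsilon)$.

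*(a)* We have $h'_s=I(s)-I(s-1)$. By Lemma 2, this equals $K-\int_{s-1}^s\nu$ up to $O(\log K)$ in $L^2$. Since $\nu_0$ is deterministic, Lemma 3 gives for the central zone

$$\sqrt{\mathcal E'}\le\sqrt{(k\mathcal E+K)/D}+O(\sqrt{\ell'}\log K).$$

Its length is $\ell'=KD(1+O(K^{-1/8}))=O(K^{1/4}\sigma)$. This yields the stated contribution.

In any other zone, (7), (9) and Lemma 4 show that the self-information of each bit is close to a constant. The constant is one in early zones and zero in late zones, and the mean squared difference is $O(\sqrt K\varepsilon)$. Hence $\operatorname{Var}h'_s=O(K^{5/2}\varepsilon)$. Summing over $y\ge y_0$, these zones contribute $O(\sigma)$ to both sums.

*(b)* At the start of a run, take the longest prefix which has a value of posterior probability $1-\beta>\frac12$. It may be empty. Let $\omega$ be the collision probability of the posterior of the next prefix, or zero if there is none.

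Let $P$ be the law of the $w\le KK'$ bits of the run. Let $P_0$ fix the checks on the chosen and shorter prefixes according to this value, and make all other checks uniform. The fixed checks are wrong with probability at most $\beta$. Averaged over the check vectors, the other checks have $\chi^2$-divergence at most $2^w\omega$ from uniform. Therefore, $d:=\|\sqrt P-\sqrt{P_0}\|^2$ has conditional mean $O(\beta+2^w\omega)$.

The function $\sqrt{P_0}$ is one of our basis functions, so Hölder's inequality gives $\kappa(P)\le2^{w/4}d^{3/4}$. Now apply Jensen's inequality and (6). The first bound of Lemma 4, summed over the prefixes, proves (b).

*(c)* The $\kappa$-terms are covered by (b) with $K'=1$. The difference $h'_{s+1}-h'_s$ is a sum of $2K$ terms $\pm(\xi-g)$ and $K$ increments of $g$. Hence (7), (8) and Lemma 4 bound the sum of the $\phi$-terms. For the variances, and for the two terms at the ends of the zone, compare each $g$ with a constant as in (a). In the central zone, the bound $0\le g\le1$ suffices for these. ∎

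We iterate this step. Let $X$ be a large constant depending only on $K_*$. Let $J$ be minimal with $2^{X(3/2)^J}\ge L^{0.55}$, so that $J=O(\log\log L)$. For $0\le j\le J$, put

$$x_j:=2^{X(3/2)^{J-j}},\qquad\sigma_j:=\lfloor\Lambda L/x_j\rfloor,\qquad\lambda_j^2:=\frac{K_j\sigma_j^2}{\Lambda L},$$

where $K_0:=K_*$ and $K_j:=K_*(J-j+1)^{16}$ for $j\ge1$. Then $K_J=K_*$ and $\sum_jK_j^{-1/8}=O(\eta)$. Moreover, $\sigma_j\ge L^{1/6}$, because $x_0<L^{0.825}$.

A source of generation $j$ has $K_j$ layers and *weight*

$$\rho:=\sqrt{K_j\mathcal E}+\lambda_j\sqrt\zeta+L^{-3}.$$

Generation zero is the source of Lemma 6. Since $\lambda_0\to0$, its weight is at most $(1+\eta)\sqrt{mV}$.

For a source of generation $j$, choose a power of two $k$ with

$$K_j\sigma_j^2/2<k\rho^2\le K_j\sigma_j^2.$$

Then $1\le k\le L^{O(1)}$, and Lemma 7 applies with $\sigma=\sigma_j$. If $j<J$, cut its zones into runs of $K_{j+1}$ layers, padding the last run with empty layers. These runs form generation $j+1$.

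We have $\lambda_{j+1}^2\le2K_{j+1}\sigma_j/\sqrt{x_{j+1}}$. As a function of $J-j$, the number $\log x_{j+1}$ grows exponentially, while $K_jK_{j+1}$ grows polynomially. For large $X$, the product of $\lambda_{j+1}^2$ and the factor $2^{O(K_jK_{j+1})}$ in (b) is thus at most $\sigma_j$. By Cauchy–Schwarz, the runs of one zone have total weight at most

$$(1+L^{-1/7})\sqrt{\ell'\mathcal E'}+2\ell'\sqrt\varepsilon.$$

By (a), the runs of all zones have total weight at most $(1+O(K_j^{-1/8}))\sqrt k\,\rho$.

Start with $n$ channel uses. Each derivation divides the number of copies by $k$. We call the zones derived from generation $J$ *final*. If a final zone has $N_0$ copies, length $\ell_0$ and energy $\mathcal E_0$, then

$$\sum_{\text{final zones}}\sqrt{N_0}\,\big(\sqrt{\ell_0\mathcal E_0}+\ell_0\sqrt\varepsilon\big)\le(1+O(\eta))\sqrt{nV}.\tag{10}$$

So far there are $L^{O(J)}=n^{o(1)}$ sources, each built from $n^{o(1)}$ channel uses. In particular, $N_0=n^{1-o(1)}$.

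## VI. The Long Levels

From now on, the stagger is so large that only one layer at a time is soft. This allows arbitrarily many layers in one derivation.

Let $\zeta_*\ge1$ be a constant which exceeds the factor in Lemma 7(c), and also the absolute softness constant in the proof below. Let $A$ be a large power of two. Let $\Delta\in[BL,2BL]$ be a power of two, where $B$ is large in terms of $K_*,\zeta_*$ and $A$. Let $c_2$ be an absolute constant for which $e^{-c_2^2L/4}$ is negligible.

Let $\varepsilon\in[L^{-6},1]$ be a power of two, let $\sigma\ge\Delta$, and put $k:=A\Delta^2/\varepsilon$. We call a tractable source *$(\varepsilon,\sigma)$-regular* if

- any $\Delta$ consecutive local softnesses sum to at most $\zeta_*\varepsilon$,
- $k\operatorname{Var}h_\tau\le\sigma^2$ for every layer,
- all widths are at most $\sigma/(2c_2\sqrt L)$.

**Lemma 8.** *There is an absolute constant $c_1\ge1$ with the following property. Take $k$ copies of an $(\varepsilon,\sigma)$-regular source with $\ell$ layers and energy $\mathcal E$. Put $R:=\lceil2c_2\sigma\sqrt L\rceil$. One can derive a $(1,\sqrt{c_1A}\,\sigma)$-regular source with*

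$$\ell'=(\ell+\Delta)\Delta+2R,\qquad\sqrt{\mathcal E'}\le\sqrt{k\mathcal E/\Delta}+O(\sqrt{\ell'}).$$

*Each new layer has at most one soft bit, and its nonconstant bits are consecutive.*

*Proof.* *Merging.* Delay copy $i$ by $i\bmod\Delta$ empty layers, and merge. We get $\ell+\Delta$ layers with energy $k\mathcal E$. Append $R$ auxiliary bits to each of them.

At each merged layer, the local softnesses of the copies sum to at most $\zeta_*A\Delta$. Hence Lemma 5 applies to its conditional law. For $|t|\le\theta$, every real variable $Q$ satisfies $\mathbb Ee^{t(Q-\mathbb EQ)}\le\exp(t^2\mathbb E\phi(Q)/2)$. The centered difference of adjacent merged demands therefore has moment generating function at most $\exp(t^2\zeta_*A\Delta/2)$.

Define $T_\tau$ by (5) with $D=\Delta$. For large $B$, Chernoff's bound gives

$$\tfrac34\Delta\le T_{\tau+1}-T_\tau\le\tfrac54\Delta\quad\text{for all }\tau,\tag{11}$$

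except with negligible probability. Also, (3) with $t=\pm y/(2\sigma)$ gives

$$\Pr[|h_\tau-\mathbb Eh_\tau|>y\sigma]\le2e^{-y^2/4}\qquad(0\le y\le c_2\sqrt L).\tag{12}$$

*Checks.* This time we take checks on individual merged layers. For layer $\tau$, freeze $a_\tau(\Delta\tau-R)$ checks. Add one check at each time $\Delta\tau-R<s\le\Delta\tau+R$, and call the layer *active* at these times. The new layer $s$ consists of the checks added at time $s$, ordered by $\tau$, for $-R<s\le(\ell+\Delta)\Delta+R$. Its width is at most $2R/\Delta+1$. This meets the width condition for large $B$.

*Predictor.* The predictor keeps a pointer $\tau$, initially one, and guesses for all merged layers before the pointer. From the guesses and Lemma 5 it obtains an approximate law $\tilde P_\tau$ of layer $\tau$. It predicts

- checks on earlier layers as constants, using the guesses,
- the check on layer $\tau$ by its $\tilde P_\tau$-posterior,
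- checks on later layers as uniform bits.

After each time step, it tests whether layer $\tau$ is active and has a value of posterior probability at least $1-\delta$. Here $\delta$ is negligible, and the candidate is found from the bitwise posteriors. If the test succeeds, the candidate becomes the guess and the pointer advances by one. Together with uniform frozen bits, this predictor defines the new source.

We couple it with the exact law, one merged layer at a time. The induction claim is that the checks agree, the guess is correct, and the pointer leaves $\tau$ within $\Delta/8$ of $T_\tau$.

Assume this for the earlier layers. The bits of layer $\tau$ that are treated as uniform end at time $\Delta\tau-R$ or at the arrival of the pointer, whichever is later. This time is determined by the side information, the earlier layers and their checks. By (11) and (12), it is at most $T_\tau-\Delta/2$. By (4), treating these bits as uniform causes a negligible error.

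Replacing the exact law by $\tilde P_\tau$ causes another negligible error, which we make much smaller than $\delta^2$. Replacing the posterior by the guess costs at most $\delta$.

It remains to locate the departure time. By (2), the observed checks have probability at least $2^{-a_\tau(s)-\Delta/16}$ at all times, except with negligible probability. So the true value has negligible posterior probability up to time $T_\tau-\Delta/8$. At time $\lfloor T_\tau+\Delta/8\rfloor$, the odds against it have conditional mean at most $2^{1-\Delta/8}$. The pointer therefore leaves within the claimed interval. This completes the induction and proves all three requirements of a derivation.

*Energy and variances.* The number of uniform bits in a new layer is a bounded function of the observations. We may thus estimate its variance under the exact law. By the coupling and (11), it equals a deterministic number minus $\nu(s)$, up to $O(1)$. The soft bit contributes $O(1)$ in $L^2$. Hence

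$$\sqrt{\operatorname{Var}h'_s}\le\|\nu(s)-\nu_0(s)\|_2+O(1).$$

Both counting functions change by at most one in a unit interval. Lemma 3 therefore gives the energy bound.

Under (11), the event $|\nu(s)-\nu_0(s)|\ge u+1$ forces $|T_\tau-\Delta\tau|\ge u\Delta$ at one of two deterministic indices. By (12), we obtain $\operatorname{Var}h'_s\le c_1\sigma^2/\Delta^2$. This is the required variance condition.

*Softness.* Fix a window of $\Delta$ times. Up to a deterministic term and a negligible event, the number of uniform bits changes only when the pointer moves. There are $O(1)$ moves in the window. Each contributes $O(1)$ to the local softness, as do the beginning and the end of the source.

All remaining contributions come from the soft bit. By (7) and (8), they are bounded by the terms $(g_s(1-g_s))^{3/4}$ and $(g_{s+1}-g_s)^2$. These are bounded Hölder functions, so we may again use the exact law. Given the earlier merged layers, Lemma 4 bounds their expected sum over all checks on layer $\tau$ by $O(1)$.

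For $\tau\ge2$, the pointer can be at $\tau$ during the window only if $T_{\tau-1}$ is within $2\Delta$ of the window. This event is determined by the side information and the earlier layers. By (11), it occurs for $O(1)$ indices. The local softnesses in the window thus sum to an absolute constant. ∎

## VII. Outer Codes and the Residual Error Probability

After the last level, the decoder erases every nonconstant bit. RS error/erasure decoding then completes the scheme.

**Lemma 9.** *Let a tractable source have $\ell$ layers, energy $\mathcal E$ and widths at most $w$, where $\log^2L\le w\le n$. Assume that each layer has at most one soft bit and that its nonconstant bits are consecutive. For $N\le n$ and $f\le L^{O(1)}z^2$, there is an $(N,f)$-code with failure probability at most $\ell e^{-z^2/2}$ and overhead at most*

$$(1+\eta)z\sqrt N\big(\sqrt{\ell\mathcal E}+\ell\big)+L^{O(1)}(N+z^2w)\ell.$$

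*Proof.* Fix a layer and put $v:=\operatorname{Var}h+1$. Apply (3) with $t=\min\{z/\sqrt{Nv},\,\eta/(4w)\}$. Except with probability $e^{-z^2/2}$, the $N$ demands sum to at most

$$N\mathbb Eh+(1+\eta)z\sqrt{Nv}+2z^2w/\eta.$$

Pack this layer of each copy into symbols of $2L$ bits. Erase the symbols that contain a nonconstant bit. In an unreplaced copy they have at most $h+O(L)$ bits, and all other symbols are predicted correctly. The replaced copies occupy at most $f(w+2L)$ bits.

Output the syndrome of an RS code over $\mathbb F_{n^2}$. Its length in bits is the displayed bound plus $O(NL+fw+fL)$. The number of erasures plus twice the number of errors is then below the minimum distance. Decode the layers in order, and sum the overheads by Cauchy–Schwarz. ∎

We can now prove our main result.

**Theorem 1.** *Fix a binary-input symmetric memoryless channel with finite output alphabet, capacity $C$ and dispersion $V>0$. For every $\eta\in(0,\frac12)$ there is a constant $c$ such that the following holds for all sufficiently large powers of two $n$. If*

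$$c\sqrt{\frac{\log n}{n}}\le\gamma\le n^{-\eta},$$

*then there is a coset of a binary linear code, of length $n$ and rate at least $C-\gamma$, with average codeword error probability*

$$P_e\le\exp\Big(-(1-\eta)\frac{n\gamma^2}{2V}\Big).$$

*Given a description of at most $n^c$ bits, its encoder and decoder run in worst-case time $n^c$.*

*Proof.* It suffices to prove the statement for small $\eta$, with $O(\eta)$ in the error exponent. We choose the constants in the order $K_*,X,\zeta_*,A,B,\Lambda$. Let $A\ge16c_1^2+\eta^{-2}$. Choose $\Lambda$ so large that $\sigma_J\ge\Delta/\eta$. Every final zone then has $\ell_0\ge\Delta/\eta$.

*One final zone.* By Lemma 7(c), it is $(\varepsilon,\sqrt{\zeta_*A}\,\Delta)$-regular. Apply Lemma 8 repeatedly. After $j\ge1$ applications, one copy of the source uses

$$m_j=(A\Delta^2)^j/\varepsilon$$

copies of the zone. Denote its length, energy and width bound by $\ell_j,\mathcal E_j,w_j$, and put $m_0:=1$.

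The range $R$ in application $j$ is at most a constant times $L^{3/2}(c_1A)^{j/2}$, while $\ell_j\ge\Delta^j\ell_0$. The length formula of Lemma 8 therefore gives

$$\ell_j\le(1+2\eta)\Delta^j\ell_0,\qquad\frac{\ell_j}{\sqrt{m_j}}\le2A^{-j/2}\ell_0\sqrt\varepsilon,\qquad w_j\le L^{O(1)}(c_1A)^{j/2}.\tag{13}$$

Its energy bound reads

$$\sqrt{\frac{\ell_{j+1}\mathcal E_{j+1}}{m_{j+1}}}\le\sqrt{\frac{\ell_{j+1}}{\Delta\ell_j}}\sqrt{\frac{\ell_j\mathcal E_j}{m_j}}+O\Big(\frac{\ell_{j+1}}{\sqrt{m_{j+1}}}\Big).$$

The factors telescope, and the additive terms form a geometric series. For every $j$, we obtain

$$\sqrt{\ell_j\mathcal E_j/m_j}\le(1+\eta)\sqrt{\ell_0\mathcal E_0}+O(\eta)\,\ell_0\sqrt\varepsilon.\tag{14}$$

Stop at the largest $j$ for which $N:=N_0/m_j$ is at least $z^2A^{j/2}$. All group sizes are powers of two, so $N$ is an integer. By maximality, $N\le L^{O(1)}z^2A^{j/2}$. Since $N_0/z^2\ge n^{\eta-o(1)}$, the number $j$ has order $L/\log L$. Hence $\ell_j\le n^{1/2+o(1)}$ and $w_j=n^{o(1)}$.

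Apply Lemma 9 to this source, and descend by Lemma 1. There are fewer than $L$ derivations between the channel and any source. Thus $f\le L\lceil z^2\rceil$ suffices throughout. The second term in Lemma 9 and the additions from Lemma 1 on the long levels total at most $L^{O(1)}(N+z^2w_j)\ell_j$. By (13), this is at most

$$z\sqrt{N_0}\,\ell_0\sqrt\varepsilon\cdot L^{O(1)}\big(A^{-j/4}+c_1^{j/2}A^{-j/4}\big).$$

The last factor is at most $L^{O(1)}2^{-j}=o(1)$. By (14), the zone has a code with overhead at most

$$(1+O(\eta))\,z\sqrt{N_0}\,\big(\sqrt{\ell_0\mathcal E_0}+\ell_0\sqrt\varepsilon\big).$$

*All zones.* Sum this bound by (10), and descend through the short levels. These add $z^2n^{o(1)}=o(z\sqrt n)$ to the overhead. We get an $(n,0)$-code for the channel source with

$$\text{overhead}\le(1+O(\eta))\,z\sqrt{nV},\qquad\text{failure probability}\le n^2e^{-z^2/2}.$$

Choose $z=(1-O(\eta))\gamma\sqrt{n/V}$ so that the overhead is at most $\gamma n$. For large $c$, the assumptions on $\gamma$ give $L/\eta\le z^2\le n^{1-\eta}$. The failure probability is then at most $\exp(-(1-O(\eta))n\gamma^2/2V)$.

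*The channel code.* The channel inputs and the auxiliary bits are uniform. By averaging, we can fix the linear map and one of its output values without increasing the failure probability. The messages are the elements of the corresponding coset. To send one, we transmit its $n$ channel input bits.

The coset has dimension at least $n-n(1-C)-\gamma n=n(C-\gamma)$. Its projection onto the transmitted bits is injective, since otherwise the error probability would be at least $\frac12$. This projection is the required code.

*Complexity.* The description consists of the check vectors, the thresholds, the group sizes, the RS parameters, the coset and the rounded channel probabilities. It has polynomial size, and encoding is a matrix multiplication.

A long-level predictor runs each constituent predictor once, on its guesses. It spends $n^{O(1)}$ further steps, with an exponent independent of the level. A short-level predictor needs the table of each constituent run, which has at most $L$ entries. There are only $J+1$ short levels, and every source is built from at most $n$ channel uses. All predictors therefore take polynomial time. This bound holds on every input, because the algorithm of Lemma 5 gives up when $M$ is too large. The remaining work consists of polynomially many RS decodings. ∎

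By (1), the factor $1-\eta$ in Theorem 1 cannot be replaced by a constant greater than one, whatever the code and the decoder.

**Corollary 1.** *For every channel as in Theorem 1 and all sufficiently small $\gamma>0$, there is a code of rate at least $C-\gamma$ and length $n=O(\gamma^{-2}\log(1/\gamma))$ with average error probability at most $1/n$. Given its description, it is encoded and decoded in time polynomial in $1/\gamma$. The constants depend on the channel.*

*Proof.* Take $\eta=\frac14$ in Theorem 1, and enlarge $c$ if necessary. Let $n$ be the smallest sufficiently large power of two with $c\sqrt{(\log n)/n}\le\gamma$. ∎

## VIII. Conclusions

We studied concatenated codes for binary-input symmetric channels with finite output alphabet and positive dispersion. For lengths that are powers of two and gaps between $c\sqrt{(\log n)/n}$ and $n^{-\eta}$, polynomial-time decoding attains the optimal error exponent up to the factor $1-\eta$. The layers are made to share their fluctuations, and staggered thresholds preserve this property until RS error/erasure decoding can finish the task.

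The result concerns polynomial complexity and does not give a practical decoder. The exponent $c$ is very large and grows as $\eta\to0$, and the codes are not explicit. The theorem also leaves out fixed gaps and the range $n\gamma^2=o(\log n)$, which contains the case of constant error probability.
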